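# On Mixtures in Misspecified Prediction Problems and the Limits of Ensembling

Claude

*Autonomous unpublished manuscript*

## Abstract

Marsden, Duchi and Valiant show that slight misspecification slows every learner that predicts with a single member of a parametric model, while mixtures of members recover fast rates when the loss is exp-concave in the forecast. We study how far this remedy extends, for logistic regression in dimension $d$ under smooth proper scoring rules. These rules are all mixable, and an unrestricted learner attains excess risk $\widetilde O(d/n)$. We prove that whenever the rule is not convex, every learner that predicts in the convex hull of the model has excess risk $\Omega(\sqrt{\gamma/n})$, where $\gamma$ is the total variation misspecification. Allowing members of arbitrary norm does not restore the fast rate: the risk is $\Omega(\min\{\sqrt{\gamma d/n},(d/n)^{2/3}\})$ once the parameter radius is of order $\sqrt d\log n$. For the spherical score this is the minimax rate up to logarithms, and its second term is attained by a two-member ensemble that extrapolates beyond the model. For other rules, no ensemble improves on a single model by more than a logarithmic factor.

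## 1 Introduction

When a probability model may be wrong, a common precaution is to fit several of its members and average their forecasts. Marsden, Duchi and Valiant [13] justify this practice in minimax terms. They prove lower bounds for proper learners on data that lie close to the model, and they observe that an exponentially weighted mixture escapes these bounds if the loss is exp-concave in the forecast. Fast rates in themselves need only the weaker property of mixability in the sense of Vovk [19]. One may therefore hope that some mixture, with better weights or better members, is robust for every mixable loss. We show that this fails for a classical scoring rule, and we determine the rate that mixtures do achieve.

We consider covariates $x\in\mathbb R^d$ with $\|x\|_2\le R$ and labels $y\in\{0,1\}$. A predictor $p$ assigns probability $p(x)$ to the label $1$ and suffers loss $S(p(x),y)$. Primes on $S$ denote derivatives in the first argument.

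**Definition 1.** A scoring rule $S$ is *regular* if $S(y,y)=0$ and
$$S'(q,y)=(q-y)\,w(q)$$
for a positive, continuously differentiable function $w$ on $[0,1]$.

This is the usual representation of a strictly proper scoring rule [5]. The Brier score has constant $w$, and the spherical score has $w(q)=(q^2+(1-q)^2)^{-3/2}$.

The model is logistic regression,
$$p_\theta(x)=\sigma(\theta^Tx),\qquad \sigma(t)=\frac1{1+e^{-t}},\qquad \Theta=\{\theta:\|\theta\|_2\le B\}.$$
We write $\mathrm{Risk}_P(p)=\mathbb E_P[S(p(X),Y)]$ and use the misspecified minimax risk of [13].

**Definition 2.** Let $\mathcal P_\gamma$ be the set of distributions within total variation distance $\gamma$ of one under which $Y\mid X$ follows some $p_\theta$, $\theta\in\Theta$. The marginal law of $X$ is arbitrary. For a set $\Gamma$ of predictors,
$$\mathfrak M_n(\Theta,\Gamma,\gamma)=\inf_{\widehat p_n\in\Gamma}\ \sup_{P\in\mathcal P_\gamma}\Big\{\mathbb E\,\mathrm{Risk}_P(\widehat p_n)-\inf_{\theta\in\Theta}\mathrm{Risk}_P(p_\theta)\Big\},$$
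where the infimum is over possibly randomized estimators based on $n$ independent examples from $P$.

For a probability measure $\mu$ on $\mathbb R^d$, let $p_\mu=\int p_\theta\,d\mu(\theta)$. As in [13], the weights may depend on the sample but not on the test covariate. We compare four nested choices of $\Gamma$:

- $\Gamma_{\rm prop}$, the model itself;
- $\Gamma_{\rm hull}$, the mixtures $p_\mu$ with $\mu$ supported on $\Theta$;
- $\Gamma_{\rm ens}$, all mixtures $p_\mu$, with any number of members of any norm;
- $\Gamma_{\rm all}$, all predictors.

Our main result is a lower bound for the two middle classes under every nonconvex regular rule. We complement it with an algorithm that matches the bound for the spherical score. Table 1 shows three resulting patterns.

| Scoring rule | $\Gamma_{\rm hull}$ | $\Gamma_{\rm ens}$ | $\Gamma_{\rm all}$ |
|---|---|---|---|
| Brier | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ |
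| Spherical | $n^{-1/2}$ | $n^{-2/3}$ | $n^{-1}$ |
| Power score of order six | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1}$ |

*Table 1. Minimax rates up to logarithmic factors, for fixed $d\ge2$ and $\gamma>0$, with $RB$ between a large multiple of $\log n$ and a polynomial in $n$. The four entries slower than $n^{-1}$ are the subject of this paper.*

### 1.1 Related Work

Hazan, Koren and Levy [7] prove that proper logistic regression with the logarithmic loss has rate $n^{-1/2}$ until $n$ is exponential in the radius. In one dimension their rate is $n^{-2/3}$. Marsden et al. [13] extend the lower bound to small $\gamma$ and other models, and they obtain an $n^{-3/4}$ bound for several bounded scores. These results concern $\Gamma_{\rm prop}$. For exp-concave losses, mixtures attain $\widetilde O(d/n)$ [4, 13], and star aggregation does so with very few members [1, 18]. The only lower bound in [13] that applies to mixtures is the well-specified bound $d/n$ for the logarithmic loss.

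The difference between averaging and general aggregation is classical. The standard analysis of the weighted average requires exp-concavity [10], whereas Vovk's substitution step requires only mixability [6, 19]. A nonlinear change of coordinates can close the difference [9], and Neyman and Roughgarden [15] associate such a pooling rule with each proper score. Ranjan and Gneiting [16] show that linear pools can lose calibration. These results concern particular combination rules or fixed experts. They do not exclude a learner that chooses new members and arbitrary weights.

Two recent papers give other limitations of averaging. Compton et al. [3] show that Bayesian model averaging has suboptimal dependence on the confidence level. Høgsgaard, Rebeschini and Wegel [8] construct a function class on which convex combinations have arbitrarily slow distribution-dependent rates, although other learners are fast. We know of no earlier polynomial minimax gap between all mixtures of logistic models and unrestricted prediction.

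Our proof uses the familiar fact that two distinct risk minimizers cause slow rates [12, 14], and the mirror-image pairs of examples used in [7, 13]. The new difficulty is that the learner's class is much larger than the comparator class. We must make two single models optimal, or nearly optimal, among all mixtures.

## 2 Mixture Instability

Throughout, $c$ and $C$ denote positive constants that depend only on $S$ and may change from line to line. We write $\underline w$ and $\overline w$ for the minimum and maximum of $w$.

### 2.1 Main lower bound

The following theorem is proved in Appendix A.

**Theorem 1.** *Let $S$ be regular, and suppose that $S''(q_0,y_0)<0$ for some $q_0$ and $y_0$. Let $d\ge2$ and $\gamma\in(0,1]$.*

*(a) If $RB\ge C$ and $\gamma n\ge1$, then*
$$\mathfrak M_n(\Theta,\Gamma_{\rm hull},\gamma)\ge c\sqrt{\gamma/n}.$$

*(b) If $RB\ge C\sqrt d$ and $\gamma n\ge d$, then*
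$$\mathfrak M_n(\Theta,\Gamma_{\rm ens},\gamma)\ge c\min\left\{\sqrt{\frac{\gamma d}{n}},\ \Big(\frac dn\Big)^{2/3},\ \frac dn\exp\Big(\frac{cRB}{\sqrt d}\Big)\right\}.$$

*(c) If $|q_0-y_0|\le1/2$, then under the conditions of (b),*
$$\mathfrak M_n(\Theta,\Gamma_{\rm ens},\gamma)\ge c\sqrt{\gamma d/n}.$$

A regular rule is exp-concave exactly when $S''>0$ on $[0,1]$ for both labels. Part (a) therefore shows that, among regular rules, the hypothesis of the positive result in [13] cannot be weakened beyond the borderline case $\min S''=0$. Parts (a) and (c) hold for arbitrarily large $n$ at a fixed radius.

The bounds also apply to the sequential game in which the player chooses a predictor from $\Gamma$ before each example. The predictor of a uniformly random round is an estimator in $\Gamma$, so the worst-case expected regret is at least $n\,\mathfrak M_n(\Theta,\Gamma,\gamma)$.

Here is the intuition for the exponent $2/3$. We place mass $\pi$ on examples for which two models tie and beat every mixture supported in a certain region. Sampling noise then costs the learner about $\sqrt{\pi/n}$. An ensemble can gain up to order $\pi m$ by moving weight $m$ out of the region. We add examples that both models predict almost perfectly, and on which such a move costs order $m^2$. The net gain is then $O(\pi^2)$, which is comparable to the sampling cost when $\pi\asymp n^{-1/3}$.

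### 2.2 Examples with classical scoring rules

**Example 1 (Spherical score).** Let $N(q)=q^2+(1-q)^2$. The spherical score is
$$S(q,1)=1-\frac{q}{\sqrt{N(q)}},\qquad S(q,0)=1-\frac{1-q}{\sqrt{N(q)}}.$$
We have $S''(q,0)=(1+q-4q^2)N(q)^{-5/2}$, which is negative for $q>(1+\sqrt{17})/8$. Parts (a) and (b) apply. In particular, whatever its weights, a mixture over $\Theta$ has worst-case regret $\Omega(\sqrt{\gamma n})$.

**Example 2 (Power score).** The power score of order six has $w(q)=q^4+(1-q)^4$, up to scaling. Then
$$S''(q,0)=5q^4+(1-q)^3(1-5q),\qquad S''(1/3,0)=-11/81.$$
Part (c) applies. By Proposition 1 below, a proper learner matches this bound up to logarithms.

## 3 Robustness via Extrapolation

We now show that Theorem 1(b) is sharp for the spherical score. By part (a), the algorithm must use members outside $\Theta$. Put
$$D=d\log(e+RBn/d),$$
and let $\Theta_n\subset\Theta$ be a $d/(Rn)$-net of $\Theta$ with at most $(1+2RBn/d)^d$ elements.

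> **Algorithm 1 (Reflected ensemble).** Fix $\delta\in(0,1]$ and set $\eta=\delta/32$. In round $i$:
>
> 1. Form $\mu_i(\theta)\propto\exp\big(-\eta\sum_{j<i}S(p_\theta(x_j),y_j)\big)$ on $\Theta_n$.
> 2. Draw $\theta$ and $\theta'$ independently from $\mu_i$.
> 3. Play $(1-\delta)\,p_\theta+\delta\,p_{2\theta'-\theta}$.

The second member is the reflection of $\theta$ through $\theta'$, and its norm is at most $3B$. Mixing $p_\theta$ with $p_{\theta'}$ itself can increase the average loss, because $S$ is not convex. Mixing with the reflection always decreases it to first order.

**Lemma 1.** *Let $S$ be the spherical score. For $t,t'\in\mathbb R$ and $y\in\{0,1\}$, write $q=\sigma(t)$ and $q'=\sigma(t')$. Then*
$$S'(q,y)\big(\sigma(2t'-t)-q\big)+S'(q',y)\big(\sigma(2t-t')-q'\big)\le-\tfrac1{16}\big(S(q,y)-S(q',y)\big)^2.$$

**Theorem 2.** *For the spherical score, there is a choice of $\delta$, depending only on $n$, $d$ and $RB$, such that on every fixed sequence of examples the expected regret of Algorithm 1 against $\Theta$ is at most*
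$$C\min\big\{D^{2/3}n^{1/3},\ e^{4RB}D\big\}.$$

Both results are proved in Appendix B.

### 3.1 Comparison with proper and unrestricted learners

The next bounds follow from known methods [2, 10, 11, 15, 19]. Appendix B.4 gives a short proof for completeness.

**Proposition 1.** *For every regular rule,*
$$\mathfrak M_n(\Theta,\Gamma_{\rm prop},\gamma)\le C\Big(\sqrt{\frac{\gamma D}n}+\frac Dn\Big),\qquad \mathfrak M_n(\Theta,\Gamma_{\rm all},\gamma)\le C\frac Dn .$$
*If $S''>0$ everywhere, the second bound also holds for $\Gamma_{\rm hull}$.*

Theorems 1 and 2 and Proposition 1 determine the rate for ensembles.

**Corollary 1.** *For the spherical score, if $d\ge2$, $d/n\le\gamma\le1$ and $RB\ge C\sqrt d\log n$, then*
$$c\min\Big\{\sqrt{\frac{\gamma d}n},\Big(\frac dn\Big)^{2/3}\Big\}\le\mathfrak M_n(\Theta,\Gamma_{\rm ens},\gamma)\le C\min\Big\{\sqrt{\frac{\gamma D}n}+\frac Dn,\Big(\frac Dn\Big)^{2/3}\Big\}.$$

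Up to logarithms, ensembles thus bring no benefit while $\gamma\le(d/n)^{1/3}$. Beyond that level they stop the risk from growing with $\gamma$, and two members do as well as any number. The other entries of Table 1 follow from the same results, since a risk of order $1/n$ is unavoidable even when estimating one Bernoulli mean.

## 4 Discussion

For a nonconvex score, the convex hull of the model does not provide the robustness that improper learning can. Members outside $\Theta$ may help, as they do for the spherical score. A rate of $1/n$ with logarithmic dependence on the radius requires leaving $\Gamma_{\rm ens}$, for instance by pooling nonlinearly or by letting the weights depend on the covariate.

Several questions remain open. We do not treat convex rules whose second derivative has a zero, and we do not classify the nonconvex rules for which the exponent $2/3$ is attainable. We have not determined the dependence on $d$ in Theorem 1(a) or in the exponential terms, and we have not optimized the constants.

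## A Proof of Theorem 1

The proof rests on a construction in the plane. Let $\theta_\pm=(1,\pm1)$. Call a weighted set of examples *symmetric* if it is invariant under $(x_1,x_2)\mapsto(x_1,-x_2)$. On such a set, $p_{\theta_+}$ and $p_{\theta_-}$ have the same total loss.

**Lemma 2.** *Under the hypothesis of Theorem 1, there are constants $\Delta\in(0,1/2]$ and $C_0\ge0$, and a finitely supported symmetric distribution $Q$ on $\mathbb R^2\times\{0,1\}$, not supported on $\{x_2=0\}$, with the following property. For every probability measure $\mu$ on $\mathbb R^2$,*
$$\mathrm{Risk}_Q(p_\mu)\ge\mathrm{Risk}_Q(p_{\theta_\pm})-C_0\,\mu(\mathcal O),$$
*where*
$$\mathcal O=\{\theta:|\theta_1-1|\le\Delta/4,\ |\theta_2|>1+\Delta\}.$$
*If $|q_0-y_0|\le1/2$, one can take $C_0=0$.*

We prove the lemma in Section A.2.

### A.1 Proof of Theorem 1 from Lemma 2

Let $k=1$ in part (a), and $k=\lfloor d/2\rfloor$ in parts (b) and (c). By rescaling parameters and covariates inversely, we may assume $B=\sqrt{2k}$ without changing $RB$.

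**Perturbing $Q$.** Take an atom $(x,y)$ of $Q$ with $x_2\ne0$, and its mirror image $(\bar x,y)$. Both have the same mass $m_0\le1/2$. For $\varepsilon\in(0,1]$ and $v=\pm1$, let $Q_v$ give them masses $m_0(1+v\varepsilon/2)$ and $m_0(1-v\varepsilon/2)$, leaving the other atoms unchanged. Then
$$\mathrm{Risk}_{Q_v}(p)=\mathrm{Risk}_Q(p)+v\varepsilon\Lambda(p),\qquad \Lambda(p)=\frac{m_0}2\big[S(p(x),y)-S(p(\bar x),y)\big].$$
We have $|\Lambda|\le\overline w$. Since $S(\cdot,y)$ is strictly monotone, we may name the two atoms so that $\Lambda(p_{\theta_\pm})=\mp\alpha$ for a constant $\alpha>0$. Also,
$$\mathrm{KL}(Q_1\|Q_{-1})=m_0\,\varepsilon\log\frac{2+\varepsilon}{2-\varepsilon}\le\varepsilon^2. \tag{1}$$

We will fix small constants $c_1\le1/2$ and then $c_2\le c_1/2$. Put
$$\pi=\frac{c_2k}{n\varepsilon^2}.$$

**Penalizing mass on $\mathcal O$.** In part (b), set
$$\rho=\frac{\pi}{c_1\varepsilon},\qquad L=\frac2\Delta\log\frac\rho\pi,\qquad x^\pm=L\big(-(1+\Delta/2),\pm1\big),$$
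and let $V$ be uniform on the two examples $(x^\pm,0)$. At these covariates both $p_{\theta_+}$ and $p_{\theta_-}$ are at most $e^{-L\Delta/2}=\pi/\rho$. Hence $\mathrm{Risk}_V(p_{\theta_\pm})\le\overline w\pi^2/(2\rho^2)$.

Because $(1+\Delta/2)(1+\Delta/4)\le1+\Delta$, every $\theta\in\mathcal O$ satisfies $p_\theta(x^+)+p_\theta(x^-)\ge1/2$. Since $S(q,0)\ge\underline wq^2/2$, it follows that $\mathrm{Risk}_V(p_\mu)\ge\underline w\,\mu(\mathcal O)^2/32$.

Apply Lemma 2 and minimize the resulting quadratic in $\mu(\mathcal O)$. This shows that the left side of (2) below is at least $-C\pi^2/\rho=-Cc_1\pi\varepsilon$. For small $c_1$, therefore,
$$\pi\big[\mathrm{Risk}_Q(p_\mu)-\mathrm{Risk}_Q(p_{\theta_\pm})\big]+\rho\big[\mathrm{Risk}_V(p_\mu)-\mathrm{Risk}_V(p_{\theta_\pm})\big]\ge-\frac{\alpha\pi\varepsilon}4. \tag{2}$$

In parts (a) and (c), set $\rho=0$ and omit $V$. In part (c), inequality (2) holds because $C_0=0$. In part (a), it holds for every $\mu$ supported on the disc of radius $\sqrt2$. Indeed, this disc does not meet $\mathcal O$, since $(1-\Delta/4)^2+(1+\Delta)^2>2$.

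**The hard distributions.** For $v\in\{\pm1\}^k$, generate an example from $P_v$ as follows. Choose $j\in\{1,\dots,k\}$ uniformly. Draw from $Q_{v_j}$ with probability $\pi$, or from $V$ with probability $\rho$, and place the covariate in coordinates $2j-1$ and $2j$. With the remaining probability, take $X=0$ and a uniform label. Let $\theta_v=(1,v_1,\dots,1,v_k,0,\dots,0)\in\Theta$.

In parts (a) and (c), choose $\varepsilon=\sqrt{k/(\gamma n)}$. The covariates then have norm bounded by a constant. In part (b), their norm is at most $C_1(1+\log(1/\varepsilon))$ for a constant $C_1$, and we choose
$$\varepsilon=\max\Big\{\sqrt{\frac k{\gamma n}},\ \Big(\frac kn\Big)^{1/3},\ \exp\Big(-\frac{RB}{2C_1\sqrt d}\Big)\Big\}.$$

In each case, the hypotheses give $\varepsilon\le1$ and $\|X\|_2\le R$. We also have $\pi\le\gamma/2$ and $\rho\le c_2/c_1\le1/2$, so $P_v$ is well defined. Its distance from the distribution with the same covariate law and labels drawn from $p_{\theta_v}$ is at most $2\pi$, because the $Q$ and $V$ components each contribute at most $\pi$. Thus $P_v\in\mathcal P_\gamma$.

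**Testing.** We follow Assouad's argument [17]. We give it directly, because the excess risk of an improper learner can be negative.

Let $\Lambda_j$ be $\Lambda$ evaluated in the $j$th pair of coordinates. Every mixture predicts $1/2$ at $X=0$. Applying (2) to the two-dimensional marginals of the mixing measure shows that every permitted mixture $p$ satisfies
$$\mathrm{Risk}_{P_v}(p)-\mathrm{Risk}_{P_v}(p_{\theta_v})\ge\pi\varepsilon\Big(\frac{3\alpha}4+\frac1k\sum_{j=1}^kv_j\Lambda_j(p)\Big).$$

Suppose $v$ and $v'$ differ in one coordinate. By (1), joint convexity of the divergence and Pinsker's inequality,
$$\|P_v^n-P_{v'}^n\|_{\rm TV}\le\sqrt{n\pi\varepsilon^2/(2k)}=\sqrt{c_2/2}.$$
For uniformly random $v$ and any estimator, it follows that $|\mathbb E[v_j\Lambda_j(\widehat p_n)]|\le\overline w\sqrt{c_2/2}$. This is at most $\alpha/4$ for small $c_2$. The average excess risk is therefore at least
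$$\frac{\alpha\pi\varepsilon}2=\frac{\alpha c_2k}{2n\varepsilon}.$$
Substituting the choices of $\varepsilon$ proves all three parts. ∎

### A.2 Proof of Lemma 2

For $\xi\in[0,1]$, write $S(q,\xi)=\xi S(q,1)+(1-\xi)S(q,0)$. If $|p-\xi|\,\|w'\|_\infty\le\underline w$, then for every $q\in[0,1]$,
$$S(q,\xi)-S(p,\xi)=\int_p^q(z-p)w(z)\,dz+(p-\xi)\int_p^qw(z)\,dz\ \ge\ (p-\xi)w(p)(q-p). \tag{3}$$
Indeed, the first integral is at least $\underline w(q-p)^2/2$, and the second differs from $w(p)(q-p)$ by at most $\|w'\|_\infty(q-p)^2/2$.

We first treat mixtures on the line $\theta=(1,s)$, and then extend to the plane. Throughout, $r=1-s$.

**Step 1: losses available on the line.** Let $\nu$ range over laws of $s\in[-5,5]$, and let $\delta_s$ denote the point mass at $s$. Consider functionals $F(\nu)$ that are finite sums of terms $\Phi(\mathbb Ef(s))$, where $f$ and $\Phi$ are $C^2$. Define the slope $\dot F=\frac d{ds}F(\delta_s)|_{s=1}$ and the seminorm
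$$\|F\|=|\dot F|+\sup_{\nu\ne\delta_1}\frac{|F(\nu)-F(\delta_1)+\dot F\,\mathbb Er|}{\mathbb Er^2}.$$

For a single term, put $z=\mathbb Ef(s)-f(1)$. By Taylor's theorem, the expression in the numerator equals
$$\Phi'(f(1))\,\mathbb E\Big[r^2\int_0^1(1-\tau)f''(1-\tau r)\,d\tau\Big]+z^2\int_0^1(1-\tau)\Phi''(f(1)+\tau z)\,d\tau.$$
Here $z$ is linear in $f$, and $|z|\le\|f'\|_\infty(\mathbb Er^2)^{1/2}$. Hence the seminorm is finite, and $C^2$ convergence of $f$ and $\Phi$ on the relevant compact intervals implies convergence in the seminorm. Constants have seminorm zero.

The symmetric pair of examples $((t,\pm\beta),y)$ has total loss
$$F_{t,\beta,y}(\nu)=\sum_\pm S\big(\mathbb E\sigma(t\pm\beta s),y\big).$$
Let $\mathcal K$ be the cone of finite nonnegative combinations of these functionals, and let $\overline{\mathcal K}$ be its closure. We identify three kinds of elements of $\overline{\mathcal K}$.

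*(i) The concave point.* By continuity we may assume $q_0=\sigma(t)\in(0,1)$. This is automatic if $|q_0-y_0|\le1/2$, since $S''(y,y)=w(y)>0$. As $\beta\to0$, the following limits hold in $C^2$ on compact sets:
$$\beta^{-1}\big[\sigma(t\pm\beta s)-q_0\big]\to\pm\sigma'(t)s,$$
$$\beta^{-2}\big[\sigma(t+\beta s)+\sigma(t-\beta s)-2q_0\big]\to\sigma''(t)s^2,$$
$$\beta^{-2}\big[S(q_0+\beta z,y_0)-S(q_0,y_0)-\beta zS'(q_0,y_0)\big]\to\tfrac12S''(q_0,y_0)z^2.$$
Separating the linear part of $S$ at $q_0$, we find that $\beta^{-2}F_{t,\beta,y_0}$ converges to
$$S''(q_0,y_0)\,\sigma'(t)^2(\mathbb Es)^2+S'(q_0,y_0)\,\sigma''(t)\,\mathbb Es^2.$$
The first coefficient is negative. The second has the sign of $(q_0-y_0)(1-2q_0)$, so it is nonnegative if $|q_0-y_0|\le1/2$.

*(ii) The label $1$ in the tail.* As $t\to-\infty$, we have the $C^2$ limits
$$e^{-t}\sigma(t\pm\beta s)\to e^{\pm\beta s},\qquad e^{-t}\big[S(e^tz,1)-S(0,1)\big]\to-w(0)z.$$
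Thus $-\mathbb E\cosh(\beta s)\in\overline{\mathcal K}$. Rescaling and letting $\beta\to0$ gives $-\mathbb Es^2\in\overline{\mathcal K}$.

*(iii) The label $0$ in the tail.* Likewise, $e^{-2t}S(e^tz,0)\to w(0)z^2/2$. Hence, for every $b$,
$$W_b=(\mathbb Ee^{bs})^2+(\mathbb Ee^{-bs})^2\in\overline{\mathcal K}.$$

By (i) and (ii), there is $A\ge0$ such that
$$G_0=-(\mathbb Es)^2-A\,\mathbb Es^2\in\overline{\mathcal K},$$
and we can take $A=0$ if $|q_0-y_0|\le1/2$.

**Step 2: two minimizers on the line.** Set $\Delta=1/(2+4A)$ and $b=2/\Delta$. For the general claim of the lemma, put $M=1+\Delta$. For its last claim, where $A=0$, put $M=5$. Define
$$G=G_0+\frac{1+A}{2b\sinh 2b}\,W_b,$$
so that $\dot G=0$.

Suppose that $|s|\le M$ and $\mathbb Es\ge0$. Bounding each square in $W_b$ below by its tangent at $\delta_1$ gives
$$G(\nu)-G(\delta_1)\ge2(1+A)\,\mathbb E\Psi(r)-A\,\mathbb Er^2-(\mathbb Er)^2,$$
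where
$$\Psi(r)=r+\frac{\cosh(b(2-r))-\cosh2b}{b\sinh2b}.$$

We have $\Psi(0)=\Psi'(0)=0$ and $\Psi''(r)\ge be^{-br}$. The elementary inequality $e^{-z}-1+z\ge z^2/(2+z_+)$, where $z_+=\max\{z,0\}$, then gives
$$\Psi(r)\ge\phi(r):=\frac{r^2}{r_++\Delta}.$$
The function $\phi$ is convex and $\mathbb Er\le1$, so Jensen's inequality gives $(\mathbb Er)^2\le(1+\Delta)\mathbb E\phi(r)$. Also, $r^2\le(1+M+\Delta)\phi(r)$. Therefore
$$G(\nu)-G(\delta_1)\ge\big[1-\Delta-A(M-1+\Delta)\big]\mathbb E\phi(r)=\tfrac12\mathbb E\phi(r)\ge\tfrac1{14}\mathbb Er^2.$$

Choose $F_1,F_2\in\mathcal K$ close to $G_0$ and $W_b$, so that $\dot F_1<0<\dot F_2$. Then $F=F_1-(\dot F_1/\dot F_2)F_2$ belongs to $\mathcal K$ and has slope zero. For close enough approximations, $\|F-G\|\le1/28$. Hence
$$F(\nu)-F(\delta_1)\ge\tfrac1{28}\mathbb Er^2\qquad\text{whenever }|s|\le M\text{ and }\mathbb Es\ge0. \tag{4}$$
In particular, $F$ involves an example with $x_2\ne0$.

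**Step 3: leaving the line.** The functional $F$ is the total loss on a finite symmetric weighted set of examples, so it is defined for every mixing measure $\mu$ on $\mathbb R^2$. Write $\theta=(1+u,s)$, abbreviate $F(\delta_\theta)$ to $F(\theta)$, and define
$$\mathcal U=\{|u|\le\Delta/4,\ |s|\le M\},\qquad \mathcal O_M=\{|u|\le\Delta/4,\ |s|>M\}.$$
The conclusion of the lemma is unchanged by the reflection $s\mapsto-s$. We may therefore assume $\mathbb E_\mu[s\mathbf 1_{\mathcal U}]\ge0$.

First suppose that $\mu$ is supported on $\mathcal U$, and let $\nu$ be the law of $(1,s)$. For each of the finitely many examples $(x,y)$,
$$p_\mu(x)-p_\nu(x)=x_1\sigma'(\theta_+^Tx)\,\mathbb Eu+O(\mathbb Eu^2+\mathbb E|ur|),$$
$$S'(p_\nu(x),y)=S'(p_{\theta_+}(x),y)+O(\mathbb E|r|).$$
Consequently,
$$F(\mu)=F(\nu)+\kappa\,\mathbb Eu+O\big(\mathbb Eu^2+\sqrt{\mathbb Eu^2\,\mathbb Er^2}\big),$$
where $\kappa$ is the derivative of $F(\theta)$ in $\theta_1$ at $\theta_+$. We apply (4) and absorb the cross term by the arithmetic-geometric mean inequality.

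For general $\mu$, moving the mass outside $\mathcal U$ to $\theta_+$ changes $F$ by at most $C\mu(\mathcal U^c)$. We obtain
$$F(\mu)-F(\theta_+)\ge\mathbb E\big[(\kappa u-Cu^2+\tfrac1{56}r^2)\mathbf 1_{\mathcal U}\big]-C\mu(\mathcal U^c). \tag{5}$$
In particular, with $K=0$,
$$F(\mu)-F(\theta_+)\ge\mathbb E\big[(\kappa u-Cu^2)\mathbf 1_{\mathcal U}\big]-C\mu(\mathcal U^c)+K\mu(\mathcal O_M). \tag{6}$$

**Step 4: a linear penalty when $M=5$.** In this case $\Delta=1/2$. We add examples so that (6) holds with $K$ arbitrarily large, while $C$ and $|\kappa|$ stay bounded.

Let $x^\pm=L(-4,\pm1)$, and let
$$H(\mu)=e^{11L/2}\sum_\pm S(p_\mu(x^\pm),0).$$
The forecasts of $\theta_+$ at these covariates are $q_+=\sigma(-3L)$ and $q_-=\sigma(-5L)$. For large $L$, inequality (3) with $\xi=0$ gives $H(\mu)-H(\theta_+)\ge\mathbb Eg(\theta)$, where
$$g(\theta)=e^{11L/2}\sum_\pm q_\pm w(q_\pm)\big(\sigma(\theta^Tx^\pm)-q_\pm\big).$$
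As $L\to\infty$, the function $g$ has the following properties.

- Everywhere, $g\ge-Ce^{-L/2}$.
- On $\mathcal O_5$, one of the values $\theta^Tx^\pm$ is positive, so $g\ge ce^{L/2}$.
- The gradient $(g_1,g_2)$ of $g$ at $\theta_+$ is $O(Le^{-L/2})$, and $g_2>0$.
- Within distance $1/2$ of $\theta_+$, both values $\theta^Tx^\pm$ are negative, so $g$ is convex there.

We use convexity near $\theta_+$, and the first and third properties on the rest of the bounded set $\mathcal U$. This gives
$$g(\theta)\ge g_1u-g_2r-o(1)(u^2+r^2)\qquad\text{uniformly on }\mathcal U.$$
For the fixed functional $F_1$, Taylor's theorem gives a constant $\kappa_1$ with
$$F_1(\mu)-F_1(\theta_+)\ge\mathbb E\big[\big(\kappa_1u-\dot F_1r-C(u^2+r^2)\big)\mathbf 1_{\mathcal U}\big]-C\mu(\mathcal U^c).$$

Let $\lambda=-g_2/\dot F_1$, which is positive and tends to zero, and replace $F$ by $F+H+\lambda F_1$. The terms linear in $r$ cancel. The term $r^2/56$ in (5) absorbs the terms $o(1)r^2$. Thus (6) holds with $K=ce^{L/2}$, and with $C$ and $|\kappa|$ bounded independently of $L$.

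**Step 5: controlling the first coordinate.** The function
$$h_1(\theta)=\frac{\sigma(\theta_1)-\sigma(1)}{\sigma'(1)}$$
is bounded and equals $u+O(u^2)$. Outside $\mathcal U\cup\mathcal O_M$ we have $|u|>\Delta/4$. Hence (6) implies
$$F(\mu)-F(\theta_+)\ge\kappa\,\mathbb Eh_1-C'\,\mathbb E\min\{u^2,1\}-(C'-K)\,\mu(\mathcal O_M), \tag{7}$$
where $C'$ does not depend on $K$. When $M=5$, we now fix $L$ so that $K\ge C'$.

Next consider $\zeta(t)=\sigma(2t)-\sigma(t)$. In the variable $z=\tanh(t/2)$, it equals $z/(1+z^2)-z/2$. This expression is odd, vanishes at $0$ and $\pm1$, and has negative second derivative on $(0,1]$. So $\zeta$ has a unique global maximum at some $a>0$, with $\zeta''(a)<0$, and $\zeta$ tends to zero at infinity. It follows that
$$h_2(\theta):=\zeta(a)-\zeta(a\theta_1)\ge c'\min\{u^2,1\}$$
for a constant $c'>0$.

Set $h=(C'/c')h_2-\kappa h_1$. This function has the form
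$$h(\theta)=\sum_{j=1}^3b_j\big(\sigma(a_j\theta_1)-\sigma(a_j)\big),\qquad(a_1,a_2,a_3)=(1,a,2a).$$
For small $\tau>0$ and each $j$, add the covariate $(a_j,0)$ with weight $1/\tau$ and with probability
$$\xi_j=\sigma(a_j)-\frac{\tau b_j}{w(\sigma(a_j))}$$
of the label $1$. By (3), the loss of $p_\mu$ on these examples, minus that of $p_{\theta_\pm}$, is at least $\mathbb Eh$.

Adding this to (7), the total excess loss of $p_\mu$ is at least $-(C'-K)\mu(\mathcal O_M)$. Normalizing the weights gives $Q$. If $M=1+\Delta$, then $\mathcal O_M=\mathcal O$, which is the general claim. If $M=5$, the lower bound is nonnegative, so we may take $C_0=0$. ∎

## B Technical appendices

### B.1 A second-order bound for exponential weights

Write $\ell_i(\theta)=S(p_\theta(x_i),y_i)$, and let $\mu_i$ be the exponential weights on $\Theta_n$ with rate $0<\eta\le1/\|S\|_\infty$. We use the following standard inequality (see [2]):
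$$\sum_{i=1}^n\big(\mathbb E_{\mu_i}\ell_i-\eta\,\mathrm{Var}_{\mu_i}\ell_i\big)\le\min_{\theta\in\Theta}\sum_{i=1}^n\ell_i(\theta)+\frac{CD}\eta. \tag{8}$$
Since $e^z\le1+z+z^2$ for $z\le1$, the $i$th summand is at most $-\eta^{-1}\log\mathbb E_{\mu_i}e^{-\eta\ell_i}$. These terms telescope to at most $\min_{\Theta_n}\sum_i\ell_i+\eta^{-1}\log|\Theta_n|$. Replacing $\Theta_n$ by $\Theta$ costs at most $Cd$, which proves (8).

### B.2 Proof of Lemma 1

By symmetry, we may take $y=0$ and $u:=e^t<v:=e^{t'}$. Then
$$S(q,0)=1-\frac1{\sqrt{1+u^2}},\qquad S'(q,0)=\frac{u(1+u)^2}{(1+u^2)^{3/2}},$$
$$\sigma(2t'-t)-q=\frac{v^2-u^2}{(1+u)(u+v^2)}.$$
Define
$$J(z)=\frac{\sqrt{1+z^2}}{1+z}\le1,\qquad A_u=\frac{u(v+u^2)}{1+u^2},\qquad A_v=\frac{v(u+v^2)}{1+v^2}.$$
The left side of the claimed inequality equals $-T$, where
$$T=\frac{v^2-u^2}{(u+v^2)(v+u^2)}\Big(\frac{A_v}{J(v)}-\frac{A_u}{J(u)}\Big).$$

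Put $a=1/u$, $b=1/v$ and
$$Z=\frac{(v-u)u^2v^2}{(1+u^2)(1+v^2)}.$$
Expanding gives $A_v-A_u=ZN$, where $N=a^2+ab+b^2-a-b+1$. Minimizing over $b$ shows that
$$N\ge\tfrac34a^2-\tfrac12a+\tfrac34\ge\tfrac12(1+a^2). \tag{9}$$

We also have
$$\frac{J(v)^2}{J(u)^2}=1+\frac{2(v-u)(uv-1)}{(1+u^2)(1+v)^2}.$$
Using $\sqrt{1+z}\le1+z/2$, we obtain
$$A_u\Big(\frac{J(v)}{J(u)}-1\Big)\le Z\,\frac{(a^2+b)(1-ab)(1+b^2)}{(1+a^2)(1+b)^2}\le Z\Big(\frac a2+\frac14\Big)\le\frac45ZN.$$
The second inequality uses $(1-ab)(1+b^2)\le1$, which holds because $b<a$, together with $a^2/(1+a^2)\le a/2$ and $b/(1+b)^2\le1/4$. The third follows from (9) and $12a^2-18a+7>0$.

Since $J(v)\le1$, these bounds give
$$\frac{A_v}{J(v)}-\frac{A_u}{J(u)}\ge\frac{ZN}5\ge\frac{(v-u)v^2}{10(1+v^2)}.$$
Now $u+v\ge v$, $u+v^2\le v(1+v)$ and $v+u^2\le v(1+u)$, so
$$T\ge\frac{(v-u)^2\,v}{10(1+u)(1+v)(1+v^2)}.$$

On the other hand, $\sqrt{1+v^2}-\sqrt{1+u^2}\le(v-u)v/\sqrt{1+v^2}$, and therefore
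$$\big(S(q,0)-S(q',0)\big)^2\le\frac{(v-u)^2v^2}{(1+u^2)(1+v^2)^2}.$$
The ratio of the last two bounds is
$$\frac1{10}\cdot\frac{1+u^2}{1+u}\cdot\frac{1+b^2}{1+b}\ge\frac1{10}\Big(\frac45\Big)^2>\frac1{16}.\qquad∎$$

### B.3 Proof of Theorem 2

Fix a round, and write $q=p_\theta(x_i)$ and $\widetilde q=p_{2\theta'-\theta}(x_i)$. The formula in Example 1 gives $|S''|\le12$, so
$$S\big(q+\delta(\widetilde q-q),y_i\big)\le\ell_i(\theta)+\delta S'(q,y_i)(\widetilde q-q)+6\delta^2(\widetilde q-q)^2.$$
The pair $(\theta,\theta')$ is exchangeable, and $\mathbb E(\ell_i(\theta)-\ell_i(\theta'))^2=2\,\mathrm{Var}_{\mu_i}\ell_i$. By Lemma 1, the expected loss in round $i$ is thus at most
$$\mathbb E_{\mu_i}\ell_i-\frac\delta{16}\mathrm{Var}_{\mu_i}\ell_i+6\delta^2\,\mathbb E(\widetilde q-q)^2. \tag{10}$$

By (8), the expected regret is at most $CD/\delta+6\delta^2n$. If $D\le n$, the choice $\delta=(D/n)^{1/3}$ gives the first bound. If $D>n$, that bound holds because the loss lies in $[0,1]$.

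For the second bound, note that $w\ge1$. For $|t|\le RB$, this gives $|\frac d{dt}S(\sigma(t),y)|\ge e^{-2RB}/8$. Since $\sigma$ is $\frac14$-Lipschitz,
$$|\widetilde q-q|\le4e^{2RB}|\ell_i(\theta)-\ell_i(\theta')|.$$
With $\delta=e^{-4RB}/6144$, the last term of (10) is at most $\frac\delta{32}\mathrm{Var}_{\mu_i}\ell_i$. Inequality (8) then bounds the expected regret by $CD/\delta$. ∎

### B.4 Proof of Proposition 1

In each case we run exponential weights and output the predictor of a uniformly random round.

**Unrestricted prediction.** We use the pooling rule of [15]. At each covariate $x$, predict the value $q$ defined by
$$\int_0^qw(z)\,dz=\mathbb E_{\mu_i}\int_0^{p_\theta(x)}w(z)\,dz.$$
For either label,
$$\mathbb E_{\mu_i}S(p_\theta(x),y)-S(q,y)=\mathbb E_{\mu_i}\int_q^{p_\theta(x)}(z-q)w(z)\,dz\ge\frac{\underline w}{2\overline w^2}\,\mathrm{Var}_{\mu_i}S(p_\theta(x),y).$$
Inequality (8) with a small constant $\eta$ gives regret at most $CD$. If $S''>0$ everywhere, strong convexity gives the same variance bound, with another constant, for the mixture $p_{\mu_i}$.

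**Proper prediction.** Play $p_\theta$ with $\theta\sim\mu_i$. Let $P$ be within distance $\gamma$ of a model distribution $P_0$ with parameter $\theta_0$, and put
$$f_\theta=S(p_\theta(X),Y)-S(p_{\theta_0}(X),Y).$$
Since $\underline w\le w\le\overline w$, we have $\mathbb E_{P_0}f_\theta^2\le C\,\mathbb E_{P_0}f_\theta$. Since $f_\theta$ is bounded, it follows that $\mathbb E_Pf_\theta^2\le C\,\mathbb E_Pf_\theta+C'\gamma$. Moreover, $\mathbb E_Pf_\theta$ is at most the excess risk of $p_\theta$.

Let $e_n$ be the expected excess risk of the output. We bound each variance in (8) by $\mathbb E_{\mu_i}f_\theta^2$ and take expectations, which gives
$$e_n\le\frac{CD}{\eta n}+C\eta(e_n+\gamma).$$
The choice $\eta=c\min\{1,\sqrt{D/(\gamma n)}\}$ proves the claim. ∎
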